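\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\SFO}{\mathcal{SFO}}
\newcommand{\opt}{\mathrm{opt}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\Est}{Est}
\DeclareMathOperator*{\argmin}{argmin}

\title{A stochastic smoothed multiplier method for constrained nonsmooth convex optimization with $\tO(\epsilon^{-2/3})$ projections or $\tO(\epsilon^{-1})$ linear minimizations}
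\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimization, over an arbitrary compact convex set, of a smooth convex function plus the expected maximum of many smooth convex functions. The stochastic smoothing accelerated gradient method of Wang and Zhang solves this problem with $\cO(\epsilon^{-1})$ projections and $\cO(\epsilon^{-2})$ stochastic first-order oracle ($\SFO$) calls. We give a method that needs only $\tO(\epsilon^{-2/3})$ projections and $\tO(\epsilon^{-2})$ $\SFO$ calls. The same method can dispense with projections and use $\tO(\epsilon^{-1})$ linear minimizations, where earlier nonsmooth methods need order $\epsilon^{-2}$. The bounds do not depend on the dimension, and the number of projections or linear minimizations is polylogarithmic in the number of pieces. All three exponents are optimal. In particular, we prove that every randomized method needs $\Omega(\epsilon^{-2/3})$ projections.
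\end{abstract}

\noindent\textbf{Keywords:} Smoothing method, Stochastic approximation, Projection complexity, Conditional gradient method, Steiner point, Lower bounds

\section{Introduction}

This paper is concerned with the problem
\begin{equation}\label{prob}
\psi^{\opt}:=\min_{x\in X}\{\psi(x):=f(x)+h(x)\},\qquad h(x):=\E_\xi\Big[\max_{1\le i\le q}h_i(x,\xi)\Big],
\end{equation}
under the following hypotheses.
\begin{itemize}
\item $X\subset\R^d$ is compact and convex. We are given a point of $X$ and a Euclidean ball $B\supseteq X$ of diameter $D$.
\item Each piece $\varphi_i(\cdot,\xi):=f+h_i(\cdot,\xi)$ is convex and $L$-smooth on $\R^d$, and $\varphi_i(x,\cdot)$ is integrable for every $x$.
\item $\|\nabla\varphi_i(x,\xi)\|\le M$ for all $x\in B$.
\end{itemize}
A constant $\xi$ gives the finite maximum that arises in distributionally robust optimization (DRO). The case $q=2$ contains hinge losses and conditional value-at-risk. A random point $x\in X$ is an $\epsilon$-approximate solution if $\E\psi(x)-\psi^{\opt}\le\epsilon$.

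Wang and Zhang \cite{WZ}, improving on \cite{JSBG}, proposed the stochastic smoothing accelerated gradient (SSAG) method for smoothable objectives, with maxima of many functions as their main example. Their Theorem 1 and Corollary 1 give $\cO(\epsilon^{-1})$ iterations and $\cO(\epsilon^{-2})$ $\SFO$ calls. An iteration consists of one mini-batch and two projections onto $X$. The order of the $\SFO$ bound is optimal \cite{NY}. We ask whether the work on the feasible set can be reduced.

For a general convex set, the best dimension-free bounds that we know are $\cO(\epsilon^{-1})$ projections or $\cO(\epsilon^{-2})$ calls to a linear minimization oracle (LMO). Thekumparampil et al.\ \cite{TJNO} attain either one together with $\cO(\epsilon^{-2})$ $\SFO$ calls; see also \cite{Asi,LZ}. The LMO bound is optimal for general nonsmooth objectives \cite{Lan}. Methods that project only once \cite{Mahdavi} need a functional description of $X$, which we do not assume.

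Ball acceleration reduces other resources to order $\epsilon^{-2/3}$: the passes over the pieces \cite{CJJS,Asi}, the parallel rounds in fixed dimension \cite{Resque}, and the depth for matrix games on a ball \cite{KOS}. These methods solve their subproblems over the feasible set, and give no such bound on the number of projections onto a general $X$.

The results closest to ours in spirit concern Euclidean Lipschitz or smooth functions on the $\ell_1$ ball, for which rates of about $k^{-1}$ and $k^{-3}$ after $k$ exact gradient queries were found recently \cite{BGMM,Loginov}. The dual of a maximum of affine functions is a problem of this kind, and our exponents are the dual counterparts of those rates. For \eqref{prob} there are two further difficulties. The gradients of curved random pieces do not lie in a known small set. Moreover, estimating every cut separately to accuracy $\epsilon$ would cost $\epsilon^{-2}$ samples per cut.

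Our contributions are as follows; see also Table \ref{tab}.
\begin{itemize}
\item We introduce the stochastic smoothed multiplier (SSM) method. It solves \eqref{prob} with
\[
\tO\Big(\big(\tfrac{MD}{\epsilon}\big)^{2/3}+\big(\tfrac{LD^2}{\epsilon}\big)^{1/2}\Big)\ \text{projections and}\ \ 
\tO\Big(\tfrac{M^2D^2}{\epsilon^2}+\tfrac{LD^2}{\epsilon}\Big)\ \SFO\ \text{calls}.
\]
If a call returns the values and gradients of all pieces for one scenario, the calls form only $\tO(\epsilon^{-5/6})$ mini-batches. Both components of the SSAG iteration count are then improved.
\item With an LMO in place of projections, the method needs $\tO((MD+LD^2)/\epsilon)$ LMO calls and the same number of $\SFO$ calls. The orders of \cite{WZ} are thus attained, up to logarithms, without projecting onto $X$.
\item We prove lower bounds for randomized methods that match both terms of the projection bound. They also show that $\epsilon^{-1}$ cannot be improved for all smoothable $h$, so some restriction such as the form \eqref{prob} is necessary.
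\end{itemize}

\begin{table}[ht]
\centering
\caption{Dependence on $\epsilon$ for problem \eqref{prob}, without logarithmic factors.}\label{tab}
\begin{tabular}{lccc}
\toprule
Method & Oracle for $X$ & Calls to that oracle & $\SFO$ calls\\
\midrule
SSAG \cite{WZ}; \cite{TJNO,Asi} & projection & $\epsilon^{-1}$ & $\epsilon^{-2}$\\
SSM & projection & $\epsilon^{-2/3}$ & $\epsilon^{-2}$\\
\midrule
\cite{TJNO} & LMO & $\epsilon^{-2}$ & $\epsilon^{-2}$\\
SSM & LMO & $\epsilon^{-1}$ & $\epsilon^{-2}$\\
\bottomrule
\end{tabular}
\end{table}

As in \cite{TJNO}, we keep one copy of the variable for the objective and another for the constraint. The multiplier that couples them is a functional Steiner point of a cutting-plane model. The idea that such points move little comes from convex body chasing \cite{BKLLS,Sellke}. We damp the iterates on all dyadic time scales, which lets the cuts share their samples. A related regularization with several centers is used for matrix games by Karmarkar, O'Carroll and Sidford; see \cite[Sect.~3.2]{KOS}.

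Sect.~\ref{sec2} describes the oracles and the smoothed multiplier. Sect.~\ref{sec3} presents the method and its complexity. Sect.~\ref{sec4} contains the lower bounds and an application.

\medskip
\noindent\textbf{Notation and terminology.}
The norm $\|\cdot\|$ is Euclidean, $\|\cdot\|_F$ is the Frobenius norm, $\Delta_q$ is the unit simplex, and $Z\sim\mathcal N(0,I_d)$. A mini-batch is a set of oracle calls that are all specified before any of their answers is seen. We put $A_\epsilon=MD/\epsilon$ and $C_\epsilon=LD^2/\epsilon$, and assume $A_\epsilon\ge2$. The symbol $\tO$ hides absolute constants and powers of $\ln(q+A_\epsilon+C_\epsilon)$.

\section{Smoothed multipliers}\label{sec2}

The two lemmas of this section are proved in Appendix \ref{app}.

\subsection{Stochastic oracles and fundamental assumptions}

Write $\varphi=(\varphi_1,\dots,\varphi_q)$. We minimize $F(x)=\E\,\Gamma(\varphi(x,\xi))$ in one of two settings.

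\smallskip
\noindent\textbf{--Scenario oracle.} A call at $c\in B$ draws $\xi$ and returns $\varphi_i(c,\xi)$ and $\nabla\varphi_i(c,\xi)$ for all $i$. We take $\Gamma(z)=\max_iz_i$, so that $F=\psi$, and set $\ell=L$.

\smallskip
\noindent\textbf{--Index oracle.} This is the oracle of \cite{WZ}. A call at $c\in B$ draws $\xi$, then draws $i$ with probability proportional to $e^{\varphi_i(c,\xi)/\mu}$, and returns $\nabla\varphi_i(c,\xi)$. We take $\Gamma(z)=\mu\ln\sum_ie^{z_i/\mu}$, so that $0\le F-\psi\le\mu\ln q$, and set $\ell=L+M^2/\mu$. Forming the probabilities also requires the values of all $q$ pieces.

\smallskip
Let $F_S=\min_SF$ and $\gap(x)=F(x)-F_X$. Let $x^{\opt}$ minimize $F$ on $X$, and put $w=M\sqrt{2\ln(2q)}$. The analysis uses only the convexity of $F$ and the following properties.

\begin{assumption}\label{ass}
\leavevmode
\begin{itemize}
\item[(a)] A call at $c\in B$ yields a random vector $G$ with $\|G\|\le M$ and $\E G\in\partial F(c)$. It also yields, up to an additive constant, a random convex $M$-Lipschitz function $\Psi_c$ with
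\[
\E\Psi_c(x)\le F(x)\le\E\Psi_c(x)+\tfrac{\ell}{2}\|x-c\|^2\qquad(x\in B).
\]
\item[(b)] Given $x_0\in X$ and an integer $N\ge1$, we can construct a random compact convex set $Y$ with $\max_{y\in Y}\|y\|\le M$ and $\E_Z\max_{y\in Y}\langle Z,y\rangle\le w$. There is a random variable $\delta\ge0$ with $\E\delta^2\le M^2/N$ such that every compact convex $S$ with $x_0\in S\subseteq X$ has a vector $y_S$ satisfying
\begin{gather}
F(x)+\langle y_S,v-x\rangle\ge F_S\qquad(x\in\R^d,\ v\in S),\label{mult}\\
\dist(y_S,Y)\le\delta+\sqrt{2L\gap(x_0)}.\label{loc}
\end{gather}
\end{itemize}
\end{assumption}

\begin{lemma}\label{lem:oracle}
Assumption \ref{ass} holds in both settings. The set $Y$ is obtained from one mini-batch of $\cO(N\ln^3(2qN))$ scenario calls at $x_0$.
\end{lemma}

\subsection{Smoothing properties}

\begin{definition}\label{def}
Fix $Y$ as above and $\beta,\Lambda>0$. For a concave $D$-Lipschitz function $m:\R^d\to\R$, let
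\begin{equation}\label{Phi}
\Phi_m(Z)=\max_{y\in Y,\ p\in\R^d}\Big\{m(y+p)+\beta\langle Z,y\rangle-\frac{\|p\|^2}{2\Lambda}\Big\},
\end{equation}
and let $(y_m(Z),p_m(Z))$ be the maximizer, which is almost surely unique. The potential and the smoothed multiplier of $m$ are
\[
\Theta(m)=\E_Z\Phi_m(Z),\qquad s(m)=\E_Z[y_m(Z)+p_m(Z)].
\]
\end{definition}

\begin{lemma}\label{lem:steiner}
Let $m'\le m$ be concave and $D$-Lipschitz.
\begin{itemize}
\item[(i)] We have $\|s(m)\|\le M+\Lambda D$, and for every $y\in\R^d$,
\[
m(y)-\frac{\dist(y,Y)^2}{2\Lambda}\le\Theta(m)\le m(s(m))+\beta w.
\]
\item[(ii)] With $\Delta=\Theta(m)-\Theta(m')\ge0$, for every $r>0$,
\[
\|s(m)-s(m')\|\le\frac{(r+2)\Delta}{\beta}+2Me^{-r^2/2}+\sqrt{2\Lambda\Delta}.
\]
\end{itemize}
\end{lemma}

Quadratic regularization alone bounds the movement by a multiple of $\sqrt\Delta$. The improved exponents come from the term in (ii) that is linear in $\Delta$.

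\section{SSM method}\label{sec3}

Put $\iota=1$ if $X$ is accessed by projections and $\iota=0$ if it is accessed by an LMO. The method runs in stages, each with a tolerance $0<\eta\le MD$. Let $N=2^J$ be the least power of two for which $\rho:=\eta N^{\iota/2}/D$ satisfies
\begin{equation}\label{N}
N\rho\ge M,\qquad N\rho^2\ge32L\eta.
\end{equation}
The other parameters are
\begin{gather*}
a=\frac{D^2}{N\eta},\qquad \beta=\frac{\eta}{w},\qquad \Lambda=\frac{N\rho^2}{\eta},\qquad \theta=\frac1{J+2},\\
\chi=\max\Big\{18,\ \frac{3w}{M}\big(\sqrt{2\ln(6N)}+2\big)\Big\},\qquad \tau=\frac{\eta}{32\chi},\\
\bar N=2N+\chi N\Big(1+\frac{(J+2)MD}{\eta}\Big),\qquad \lambda=\frac{(J+1)\ln(3\bar N)}{\eta}.
\end{gather*}
Note that $a\rho^2\le\eta$ and $\Lambda\ge32L$. We use two subroutines. Both draw fresh samples, and neither accesses $X$.

\smallskip
\noindent\textbf{--The subroutine $\Prox(\mathcal C,z,s,a)$.} Here $\mathcal C$ is $B$ or a polytope in $B$ with listed vertices, and $z\in\mathcal C$. Set $y_0=p_0=z$ and
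\[
\alpha=\frac1{1+\sqrt{a\ell}},\qquad b=\Big\lceil\frac{4a\alpha M^2}{\tau}\Big\rceil,\qquad T=\Big\lceil\frac1\alpha\ln\frac{2(M+\|s\|)D}{\tau}\Big\rceil.
\]
For $j=1,\dots,T$, average $b$ independent models $\Psi_c$ at $c=(1-\alpha)y_{j-1}+\alpha p_{j-1}$ and subtract $\langle s,\cdot\rangle$. Call the result $\hat\phi_j$, and compute
\begin{align}
p_j&=\argmin_{p\in\mathcal C}\Big\{\hat\phi_j\big((1-\alpha)y_{j-1}+\alpha p\big)+\frac{\alpha}{2a}\|p-z\|^2+\frac{1-\alpha}{2a}\|p-p_{j-1}\|^2\Big\},\label{inner}\\
y_j&=(1-\alpha)y_{j-1}+\alpha p_j.\nonumber
\end{align}
Return $(y_T,p_T)$. This is an accelerated mini-batch model-based method of the kind studied in \cite{DG,CCD}.

\smallskip
\noindent\textbf{--The subroutine $\Est(z,x,\gamma)$.} Call the oracle at $\lceil\lambda M^2/(2\gamma)\rceil$ independent uniform points of the segment $[z,x]$. Let $\bar G$ be the average of the vectors obtained, and return $\langle\bar G,x-z\rangle+\gamma\|x-z\|^2$.

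\smallskip
For $k\ge1$, let $2^{\nu(k)}$ be the largest power of two dividing $k$. Put $k^-=k-2^{\nu(k)}$ and $\gamma_k=\theta2^{-\nu(k)}/(4a)$. Given the centers $z_{k-1}\in B$ and $u_{k-1}\in X$, define
\[
Q_{k,s}(x)=F(x)-\langle s,x\rangle+\frac1{2a}\|x-z_{k-1}\|^2,\qquad
R_{k,s}(v)=\langle s,v\rangle+\frac{\iota}{2a}\|v-u_{k-1}\|^2.
\]
Minimizing $R_{k,s}$ over $X$ takes one projection or one LMO call. Algorithm \ref{alg} describes a stage.

\begin{algorithm}[ht]
\caption{One stage of the SSM method}\label{alg}
\begin{algorithmic}[1]
\State Given $x_0\in X$ and $\eta$, construct $Y$. Set $m\equiv0$, $S=\{x_0\}$, $z_0=u_0=x_0$, $t_0=0$.
\For{$k=1,\dots,N$}
\Repeat
\State Step 1. Set $s=s(m)$, $(x,\cdot)=\Prox(B,z_{k-1},s,a)$, and find $v\in\argmin_XR_{k,s}$.
\State Step 2. Set $t=t_{k-1}+\Est(z_{k-1},x,1/(4a))$.
\State Step 3. Replace $m$ by $\min\{m,\ t+\langle\cdot,v-x\rangle\}$ and $S$ by $\conv(S\cup\{v\})$.
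\Until{$\|s(m)-s\|\le\rho$}
\State Step 4. Set $s_k=s(m)$, $(\cdot,z)=\Prox(B,z_{k-1},s_k,a)$, and find $u\in\argmin_XR_{k,s_k}$.
\State Step 5. For $j=0,\dots,\nu(k)$ in turn, replace $(z,u)$ by $(1-\theta)(z,u)+\theta(z_{k-2^j},u_{k-2^j})$.
\State Step 6. Set $(z_k,u_k)=(z,u)$ and $t_k=t_{k^-}+\Est(z_{k^-},z_k,\gamma_k)$.
\EndFor
\State \Return $x_+$, where $(x_+,\cdot)=\Prox(S,x_0,0,D^2/\eta)$.
\end{algorithmic}
\end{algorithm}

We call one execution of Steps 1--3 a \emph{trial}. The last trial of an iteration is \emph{accepted}, and the others are \emph{rejected}. In the analysis of a stage, $x_0$ is fixed and we add a constant to $F$ so that $F(x_0)=0$. The convergence theorem rests on four lemmas.

\begin{lemma}\label{lem:prox}
Let $Q=F-\langle s,\cdot\rangle+\frac1{2a}\|\cdot-z\|^2$. For every fixed $x\in\mathcal C$, the output of $\Prox(\mathcal C,z,s,a)$ satisfies
\[
\E\Big[Q(y_T)+\frac1{2a}\|p_T-x\|^2\Big]\le Q(x)+\tau.
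\]
\end{lemma}

\begin{proof}
Put $\phi=F-\langle s,\cdot\rangle$. Condition on the first $j-1$ steps, and let $\phi_j$ be the pointwise mean of $\hat\phi_j$. The objective in \eqref{inner} is $\frac1a$-strongly convex, and each sample contributes a term that is $\frac{\alpha M}{b}$-Lipschitz in $p$. Replacing one sample by an independent copy therefore moves $p_j$ by at most $2a\alpha M/b$, and $y_j$ by at most $2a\alpha^2M/b$. The new point is independent of the removed sample. This stability argument \cite{BE} gives $\E[\phi_j(y_j)-\hat\phi_j(y_j)]\le2a\alpha^2M^2/b$. By Assumption \ref{ass}(a) and $a\ell\alpha^2\le1-\alpha$,
\[
\E\phi(y_j)\le\E\Big[\hat\phi_j(y_j)+\frac{1-\alpha}{2a}\|p_j-p_{j-1}\|^2\Big]+\frac{2a\alpha^2M^2}{b}.
\]
The objective in \eqref{inner} at $x$ exceeds its minimum by at least $\frac1{2a}\|p_j-x\|^2$. Moreover,
\begin{gather*}
\phi_j\big((1-\alpha)y_{j-1}+\alpha x\big)\le(1-\alpha)\phi(y_{j-1})+\alpha\phi(x),\\
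\|y_j-z\|^2\le(1-\alpha)\|y_{j-1}-z\|^2+\alpha\|p_j-z\|^2.
\end{gather*}
Hence $\mathcal E_j=Q(y_j)-Q(x)+\frac1{2a}\|p_j-x\|^2$ satisfies $\E\mathcal E_j\le(1-\alpha)\mathcal E_{j-1}+2a\alpha^2M^2/b$. Since $\mathcal E_0=\phi(z)-\phi(x)\le(M+\|s\|)D$, the choices of $T$ and $b$ give $\E\mathcal E_T\le\tau$.
\end{proof}

Define
\[
\sigma_0=0,\qquad \sigma_k=\sigma_{k^-}+2\gamma_k\|z_k-z_{k^-}\|^2,\qquad W=\sum_{k=1}^N\|z_k-z_{k^-}\|^2.
\]
An index $i\ge1$ occurs in the chain $k,k^-,(k^-)^-,\dots$ exactly when $i\le k<i+2^{\nu(i)}$. Therefore
\begin{equation}\label{slack}
\sum_{k=0}^{N-1}\sigma_k\le\frac{\theta W}{2a}.
\end{equation}

\begin{lemma}\label{lem:values}
Each rejected trial lowers $\Theta(m)$ by at least $\eta/(\chi N)$, and $\Est$ is called at most $\bar N$ times. There is a random variable $V\ge0$ with $\E V\le\eta$ such that, for every $k$, every trial of iteration $k$ satisfies
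\begin{equation}\label{values}
F(x)-V\le t\le F(x)+\frac1{2a}\|x-z_{k-1}\|^2+\sigma_{k-1}+V.
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:steiner}(ii) with $r=\sqrt{2\ln(6N)}$. The middle term equals $M/(3N)\le\rho/3$. In a rejected trial one of the other two terms exceeds $\rho/3$, so
\[
\Delta\ge\min\Big\{\frac{\beta\rho}{3(r+2)},\frac{\rho^2}{18\Lambda}\Big\}\ge\frac{\eta}{\chi N}.
\]
Every output of $\Est$ is at least $-MD$, and the number $t$ in Step 2 is a sum of at most $J+1$ outputs. Thus $m\ge-(J+2)MD$ on $Y$, and Lemma \ref{lem:steiner}(i) gives the same lower bound for $\Theta(m)$. The potential is nonincreasing and starts at a value at most $\beta w=\eta$. This proves the bound $\bar N$.

For one call $\Est(z,x,\gamma)$, let $\zeta=\langle\bar G,x-z\rangle-F(x)+F(z)$. Integration along the segment shows that $\zeta$ has conditional mean zero. Each averaged term has absolute value at most $M\|x-z\|$, so Hoeffding's lemma gives, conditionally on the past,
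\[
\E\exp\big(\lambda(|\zeta|-\gamma\|x-z\|^2)\big)\le2.
\]
Let $V_0$ be the maximum of zero and of $|\zeta|-\gamma\|x-z\|^2$ over all calls. Then $\E e^{\lambda V_0}\le1+2\bar N$, and hence $\E V_0\le\eta/(J+1)$. Every call satisfies
\[
-V_0\le\Est(z,x,\gamma)-F(x)+F(z)\le2\gamma\|x-z\|^2+V_0.
\]
Summing along the chain gives \eqref{values} with $V=(J+1)V_0$.
\end{proof}

From now on $S$ denotes the final polytope, and $K$ is the total number of trials.

\begin{lemma}\label{lem:model}
Let $P=V+\delta^2/\Lambda+\gap(x_0)/16$. Every model $m$ of the stage satisfies $m(s(m))\ge F_S-P-\eta$. Furthermore,
\[
\E P\le2\eta+\frac{\gap(x_0)}{16},\qquad \E K\le N+\chi N\Big(3+\frac{2\gap(x_0)}{\eta}\Big).
\]
\end{lemma}

\begin{proof}
By \eqref{mult} and \eqref{values}, every cut satisfies $t+\langle y_S,v-x\rangle\ge F_S-V$. The initial model equals $0=F(x_0)\ge F_S$. Hence $m(y_S)\ge F_S-V$ throughout. By \eqref{loc} and $\Lambda\ge32L$,
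\[
\frac{\dist(y_S,Y)^2}{2\Lambda}\le\frac{\delta^2}{\Lambda}+\frac{\gap(x_0)}{16}.
\]
Lemma \ref{lem:steiner}(i) now gives $F_S-P\le\Theta(m)\le m(s(m))+\eta$. Next, $\E\delta^2/\Lambda\le M^2\eta/(N\rho)^2\le\eta$, which bounds $\E P$. Finally, the total decrease of $\Theta$ is at most $\eta+\gap(x_0)+P$, and Lemma \ref{lem:values} converts this into the bound on $\E K$.
\end{proof}

Write $c_k=(z_k,u_k)$ and $U(z,u)=\|z-x^{\opt}\|^2+\iota\|u-x^{\opt}\|^2$. Let $c_k^{(-1)}$ be the pair $(z,u)$ computed in Step 4, and put $H=\sum_{k=1}^N[U(c_{k-1})-U(c_k^{(-1)})]$.

\begin{lemma}\label{lem:damp}
On every sample path, $H+\theta W\le6D^2$.
\end{lemma}

\begin{proof}
Let $c_k^{(j)}$ be the pair after update $j$ of Step 5, so that $c_k=c_k^{(\nu(k))}$. Put $H_{-1}=H$ and
\[
H_j=\sum_{1\le k\le N,\ 2^j\mid k}\big[U(c_{k-2^j})-U(c_k^{(j)})\big]\qquad(0\le j\le J).
\]
The identity for the squared norm of a convex combination gives
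\[
U(c_{k-2^j})-U(c_k^{(j)})\ge(1-\theta)\big[U(c_{k-2^j})-U(c_k^{(j-1)})\big]+\theta\|z_k^{(j)}-z_{k-2^j}\|^2,
\]
where $z_k^{(j)}$ is the first component of $c_k^{(j)}$. Summed over the multiples $k$ of $2^j$, the brackets on the right equal $H_{j-1}$. For $j=0$ this is the definition. For $j\ge1$ it follows by telescoping, because $\nu(k-2^{j-1})=j-1$. Thus
\[
H_j\ge(1-\theta)H_{j-1}+\theta\sum_{k:\,\nu(k)=j}\|z_k-z_{k^-}\|^2.
\]
Induction gives $2D^2\ge H_J\ge(1-\theta)^{J+1}(H+\theta W)$, and $(1-\theta)^{J+1}\ge1/e$.
\end{proof}

\begin{theorem}\label{thm}
Under Assumption \ref{ass}, Algorithm \ref{alg} returns $x_+\in X$ with
\[
\E\gap(x_+)\le11\eta+\tfrac14\gap(x_0).
\]
It calls the oracle for $X$ exactly $K+N$ times, where $\E K$ is bounded in Lemma \ref{lem:model}.
\end{theorem}

\begin{proof}
Put $\Omega_k=\min_BQ_{k,s_k}+\min_XR_{k,s_k}-F_X$. We bound it from both sides.

The samples of Step 4 are drawn after $s_k$ has been determined. Lemma \ref{lem:prox} therefore applies conditionally, with $x=x^{\opt}$. The point $u$ of Step 4 satisfies $\min_XR_{k,s_k}+\frac{\iota}{2a}\|u-x^{\opt}\|^2\le R_{k,s_k}(x^{\opt})$. When we add these two inequalities, the terms $\langle s_k,x^{\opt}\rangle$ cancel. Summing over $k$ gives
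\begin{equation}\label{upper}
\E\sum_{k=1}^N\Omega_k\le\frac{\E H}{2a}+N\tau.
\end{equation}

Now let $s,x,v,t$ belong to the accepted trial of iteration $k$, so that $\|s-s_k\|\le\rho$. Let $\hat x$ minimize $Q_{k,s}$ on $B$, and put $\varepsilon_k=Q_{k,s}(x)-Q_{k,s}(\hat x)\ge\frac1{2a}\|x-\hat x\|^2$. For every $x'\in B$,
\[
Q_{k,s_k}(x)-Q_{k,s_k}(x')\le\varepsilon_k-\frac{\|x'-\hat x\|^2}{2a}+\rho\|x'-\hat x\|+\rho\|x-\hat x\|\le2\varepsilon_k+a\rho^2\le2\varepsilon_k+\eta.
\]
Likewise $R_{k,s_k}(v)-\min_XR_{k,s_k}\le\eta$. For $\iota=1$ this is the same calculation with an exact minimizer, and for $\iota=0$ the difference is at most $\rho D=\eta$. Let $m$ be the model after this trial. By \eqref{values} and Lemma \ref{lem:model},
\begin{align}
\Omega_k+F_X&\ge F(x)+\frac1{2a}\|x-z_{k-1}\|^2+\langle s_k,v-x\rangle-2\varepsilon_k-2\eta\nonumber\\
&\ge m(s_k)-\sigma_{k-1}-V-2\varepsilon_k-2\eta\nonumber\\
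&\ge F_S-P-V-\sigma_{k-1}-2\varepsilon_k-3\eta.\label{lower}
\end{align}

Acceptance depends on the samples, so we bound $\sum_k\varepsilon_k$ by the sum of the corresponding errors over all trials. These errors are nonnegative, and each has conditional mean at most $\tau$ by Lemma \ref{lem:prox}. Thus $\E\sum_k\varepsilon_k\le\tau\E K$. Combining \eqref{slack}, \eqref{upper} and \eqref{lower} with Lemmas \ref{lem:values}--\ref{lem:damp},
\begin{align*}
\E F_S-F_X&\le\frac{\E[H+\theta W]}{2aN}+\E P+\E V+3\eta+\tau+\frac{2\tau\E K}{N}\\
&\le9\eta+\frac{\gap(x_0)}{16}+3\tau+\frac{3\eta+2\gap(x_0)}{16}\le10\eta+\frac{\gap(x_0)}4.
\end{align*}
Finally, Lemma \ref{lem:prox} at a minimizer of $F$ on $S$ gives $\E F(x_+)\le\E F_S+\eta/2+\tau$.
\end{proof}

\begin{corollary}\label{cor}
Let $N_\epsilon=A_\epsilon^{2/3}+C_\epsilon^{1/2}$ if $X$ is accessed by projections, and $N_\epsilon=A_\epsilon+C_\epsilon$ if it is accessed by an LMO. The SSM method finds an $\epsilon$-approximate solution of \eqref{prob} using, in expectation,
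\[
\tO(N_\epsilon)\ \text{calls to the oracle for $X$}\qquad\text{and}\qquad\tO(A_\epsilon^2+C_\epsilon)\ \SFO\ \text{calls}.
\]
\begin{itemize}
\item[(i)] With the scenario oracle, the expected number of mini-batches is $\tO(N_\epsilon+\sqrt{N_\epsilon C_\epsilon})$.
\item[(ii)] The two displayed bounds also hold with the index oracle, supplemented by $\tO(N_\epsilon)$ scenario calls.
\end{itemize}
\end{corollary}

\begin{proof}
Run successive stages with $\eta_j=2^{-j}MD/88$ for $0\le j<\lceil\log_2A_\epsilon\rceil$, each starting from the previous output. The initial gap is at most $MD=88\eta_0$. If stage $j$ starts with expected gap at most $88\eta_j$, then by Theorem \ref{thm} it ends with expected gap at most $33\eta_j\le88\eta_{j+1}$. Hence the final expected gap is at most $\epsilon$.

In each stage $\eta\ge\epsilon/88$, so \eqref{N} gives $N=\cO(N_\epsilon)$. Lemma \ref{lem:model} gives $\E K=\cO(\chi N)$. Each trial and each Step 4 uses $\tO(1+\sqrt{a\ell})$ mini-batches and $\tO(1+\sqrt{a\ell}+aM^2/\eta)$ calls. Since $\sum_{k\le N}2^{\nu(k)}\le N(J+1)$, Step 6 uses $N$ mini-batches and $\tO(N+NaM^2/\eta)$ calls in total. Including the construction of $Y$ and the last call to $\Prox$, a stage therefore uses in expectation
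\[
\tO\big(N+\sqrt{N\ell D^2/\eta}\big)\ \text{mini-batches and}\ \ \tO\big(N+\ell D^2/\eta+M^2D^2/\eta^2\big)\ \text{calls}.
\]
For (i), take $\ell=L$. For (ii), take $\mu=\epsilon/(2\ln(2q))$ and minimize $F$ to accuracy $\epsilon/2$. In that case $\ell D^2/\eta=\tO(C_\epsilon+A_\epsilon^2)$.
\end{proof}

\begin{remark}
Count an iteration as in \cite{WZ}, that is, as at most one mini-batch and two projections. Corollary \ref{cor}(i) then lowers the iteration complexity from $\cO(\epsilon^{-1})$ to $\tO(\epsilon^{-5/6})$, and only $\tO(\epsilon^{-2/3})$ of the iterations project onto $X$. For affine pieces both counts are $\tO(\epsilon^{-2/3})$. The LMO version takes $\tO(\epsilon^{-1})$ iterations with one mini-batch and one linear minimization each.
\end{remark}

\begin{remark}
Wang and Zhang also allow nonsmooth pieces. A piece that is a finite maximum of smooth functions can be merged into the outer maximum. More generally, suppose that each $h_i(\cdot,\xi)$ has convex $(K_0+\mathcal L/\mu)$-smooth approximations on $\R^d$ with error at most $\kappa\mu$, that the gradient bound $M$ holds for the smoothed pieces, and that $f$ is convex and $L_f$-smooth. With $\mu=\epsilon/(4\kappa)$, Corollary \ref{cor} gives
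\[
\tO\Big(A_\epsilon^{2/3}+D\sqrt{(L_f+K_0)/\epsilon}+D\sqrt{\kappa\mathcal L}/\epsilon\Big)
\]
projections. The outer maximum no longer contributes to the term of order $\epsilon^{-1}$. Theorem \ref{thm:lower}(iii) below shows that this term cannot be removed in general.
\end{remark}

\begin{remark}
These are oracle bounds. We do not count the arithmetic for \eqref{inner}, or for the Gaussian average of quadratic programs that defines $s(m)$, and we make no claim about running time. Unlike SSAG, the method assumes that $X$ is bounded and queries the objective at points of $B$ outside $X$.
\end{remark}

\section{Lower bounds and an application}\label{sec4}

\subsection{Lower bounds}

Order $A_\epsilon^2$ $\SFO$ calls are necessary already for linear stochastic objectives \cite{NY}.

For the LMO, the sparsity argument of \cite{Jaggi,Lan} applies to all methods that output a convex combination of the starting point and the oracle answers. Take $X=\Delta_{2k+2}$, start at a vertex, and let the oracle return vertices. After $k$ calls the output has at most $k+1$ nonzero entries. Its gap is at least $1/(2k+2)$ for both $\psi(x)=\max_ix_i$ and $\psi(x)=\|x\|^2$. Neither term of $A_\epsilon+C_\epsilon$ can therefore be lowered in this class.

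For projections we place no restriction on the method. The proof reduces to a linear equation, as in \cite{Nem}, and uses the conditional invariance of a random matrix, as in \cite{BHSW}.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Consider a randomized method that knows $\psi$, accesses $X$ through at most $k\ge1$ projections, and returns a point of $X$. Its expected gap is at least
\begin{itemize}
\item[(i)] $c_0MD/k^{3/2}$ for some maximum of $4k+4$ affine $M$-Lipschitz functions;
\item[(ii)] $c_0LD^2/k^2$ for some convex $L$-smooth quadratic;
\item[(iii)] $c_0MD/k$ for some $M$-Lipschitz function that is the Euclidean norm of an affine map.
\end{itemize}
In each case $X$ is a compact convex subset of a given ball of diameter $D$.
\end{theorem}

\begin{proof}
Let $n=2k+2$ and $b=e_1/(20\sqrt n)\in\R^n$. Draw $O$ from Haar measure on the orthogonal group $\mathrm O(n)$, and put
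\[
X=\{(u,Ou):\|u\|\le1\}\subset\R^{2n}.
\]
The method is given the point $0$ and the ball of radius $\sqrt2$ about it. The projection of $(x,y)$ onto $X$ is obtained from $\frac12(x+O^Ty,\ Ox+y)$ by shrinking radially to that ball. It thus takes two products with $O$ or $O^T$. Let $(u,Ou)$ be the output. With one more product, the residual $r=u-Ou-b$ is determined by the random seed and at most $n-1$ products.

These products specify $O$ on a subspace $E$ of dimension at most $n-1$. By induction on the products and the invariance of Haar measure, the restriction of $O$ to $E^\perp$ is conditionally a uniformly distributed isometry onto $(OE)^\perp$. Since $E^\perp\ne\{0\}$, the determinant of $O$ is independent of $r$.

Condition first on $\det O=-1$. As $n$ is even, $O$ fixes a unit vector $\omega$, which by conjugation invariance can be taken uniform on the sphere. Then $\|r\|\ge|\langle\omega,r\rangle|=|\langle\omega,b\rangle|$. The density of $\sqrt n\,\omega_1$ is at most $1/\sqrt{2\pi}$, so
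\begin{equation}\label{res}
\mathbb P\big(\|r\|\ge1/(40n)\big)\ge0.6.
\end{equation}
By independence, \eqref{res} also holds conditionally on $\det O=1$.

Now condition on $\det O=1$. The eigenvalues are $e^{\pm\mathrm i\vartheta_j}$, and the $n/2$ angles in $[0,\pi]$ have one-point intensity
\[
\frac1\pi+\frac2\pi\sum_{j=1}^{n/2-1}\cos^2(j\vartheta)\le\frac n\pi;
\]
see \cite[Chap.~3]{Meckes}. The event $\mathcal A$ that all angles exceed $1/(4n)$ has probability at least $1-1/(4\pi)$. Conjugation invariance and $|1-e^{\mathrm i\vartheta}|\ge2\vartheta/\pi$ give
\[
\E\big[\|(I-O)^{-1}e_1\|^2\mathbf 1_{\mathcal A}\big]=\frac1n\E\big[\|(I-O)^{-1}\|_F^2\mathbf 1_{\mathcal A}\big]\le\frac1\pi\int_{1/(4n)}^\pi\frac{\pi^2}{2\vartheta^2}\,d\vartheta\le2\pi n.
\]
By Markov's inequality, $\|(I-O)^{-1}b\|\le1$ with probability at least $1-\frac1{4\pi}-\frac{2\pi}{400}>0.9$.

Thus, with conditional probability at least $1/2$, some point of $X$ has residual zero while the output has $\|r\|\ge1/(40n)$, and hence $\|r\|_\infty\ge1/(40n^{3/2})$. Take $\psi(x,y)$ to be $\|x-y-b\|_\infty$, $\|x-y-b\|^2$ and $\|x-y-b\|$, respectively. In each case some fixed $O$ gives at least the average gap. Rescaling the variable and the objective yields the stated bounds.
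\end{proof}

A Euclidean norm has the smoothing function $\sqrt{\|\cdot\|^2+\mu^2}$, whose parameters do not depend on the dimension. Part (iii) therefore shows that the order $\epsilon^{-1}$ of \cite{WZ} is optimal over the whole smoothable class.

\subsection{DRO-moment problem}

Corollary \ref{cor} remains valid if a known term $\|\mathsf Hx\|$ is added to $\psi$ and $M$ is replaced by $M+\|\mathsf H\|_F$. To see this, add the term to $\Psi_c$, one of its subgradients to $G$, and the set $\{\mathsf H^Tu:\|u\|\le1\}$ to $Y$. This set contains all subgradients of the term, and its radius and Gaussian width are at most $\|\mathsf H\|_F$. The proof of Lemma \ref{lem:oracle} then only needs the subgradient inequality for the new term.

The index-tracking model of \cite[Sect.~4]{WZ} has this form. Its objective is a convex quadratic, plus such a norm, plus a maximum over $q$ scenarios. Each scenario function is a convex quadratic plus the positive part of an affine function, so the maximum has $2q$ quadratic pieces. Once the variables are confined to a compact convex set containing a solution, $\tO(\epsilon^{-2/3})$ projections suffice. Alternatively, bound the trace of the semidefinite variable and put the free variables in a box. The semidefinite constraint is then handled by $\tO(\epsilon^{-1})$ extreme eigenvector computations, where SSAG projects onto the semidefinite cone $\cO(\epsilon^{-1})$ times.

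\section{Conclusions}

For expected maxima of smooth convex functions, $\tO(\epsilon^{-2/3})$ projections or $\tO(\epsilon^{-1})$ linear minimizations suffice, together with $\tO(\epsilon^{-2})$ $\SFO$ calls. These exponents are optimal. We leave open whether, for curved pieces, the number of mini-batches can be brought down to the number of projections. It would also be useful to find a multiplier with the stability of Lemma \ref{lem:steiner} that is cheaper to compute.

\appendix
\section{Proofs of the smoothing properties}\label{app}

\subsection{Proof of Lemma \ref{lem:oracle}}

(a) For the scenario oracle, let $G$ be the gradient of a maximal piece, and let
\[
\Psi_c(x)=\max_i\{\varphi_i(c,\xi)+\langle\nabla\varphi_i(c,\xi),x-c\rangle\}.
\]
The required inequalities hold for each piece and are preserved by maxima and expectations. For the index oracle, $\E G=\nabla F(c)$ and $F$ is $(L+M^2/\mu)$-smooth on $B$. We take $\Psi_c(x)=F(c)+\langle G,x-c\rangle$.

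(b) Draw $\xi_1,\dots,\xi_n$, put $g_{ij}=\nabla\varphi_i(x_0,\xi_j)$, and let
\[
Y=\frac1n\sum_{j=1}^n\conv\{g_{1j},\dots,g_{qj}\}.
\]
Its elements have norm at most $M$, and $\E_Z\max_{y\in Y}\langle Z,y\rangle=\frac1n\sum_j\E_Z\max_i\langle Z,g_{ij}\rangle\le w$. Define
\[
\delta=\sup_{\|u\|\le1}\Big\{\E_\xi\max_i\langle\nabla\varphi_i(x_0,\xi),u\rangle-\frac1n\sum_{j=1}^n\max_i\langle g_{ij},u\rangle\Big\}.
\]

Let $x_S$ minimize $F$ on $S$. There is $y_S\in\partial F(x_S)$ with $\langle y_S,v-x_S\rangle\ge0$ for all $v\in S$, and this vector satisfies \eqref{mult}. By the interchange of subdifferential and expectation \cite[Chap.~7]{SDR},
\[
y_S=\E\sum_i\pi_i(\xi)\nabla\varphi_i(x_S,\xi)
\]
for a measurable selection $\pi(\xi)\in\partial\Gamma(\varphi(x_S,\xi))\subseteq\Delta_q$. Put $y'=\E\sum_i\pi_i(\xi)\nabla\varphi_i(x_0,\xi)$. If $L=0$, then $y'=y_S$. Otherwise, the convexity of $\Gamma$, the standard lower bound for convex $L$-smooth functions, and Jensen's inequality give
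\begin{align*}
\gap(x_0)&\ge F(x_0)-F(x_S)\ge\E\sum_i\pi_i(\xi)\big[\varphi_i(x_0,\xi)-\varphi_i(x_S,\xi)\big]\\
&\ge\langle y_S,x_0-x_S\rangle+\frac1{2L}\E\sum_i\pi_i(\xi)\|\nabla\varphi_i(x_0,\xi)-\nabla\varphi_i(x_S,\xi)\|^2\ge\frac{\|y'-y_S\|^2}{2L}.
\end{align*}
Also $\dist(y',Y)=\max_{\|u\|\le1}\{\langle y',u\rangle-\max_{y\in Y}\langle y,u\rangle\}\le\delta$. This proves \eqref{loc} for all $S$ at once.

It remains to bound $\delta$. The dual Sudakov inequality \cite[Sect.~3.3]{LT} states that, for a seminorm $|\cdot|$, the Euclidean unit ball can be covered by $\exp(\cO((\E|Z|/t)^2))$ balls of $|\cdot|$-radius $t$. Apply it to $|u|=\max_{i,j}|\langle g_{ij},u\rangle|$, for which $\E|Z|\le M\sqrt{2\ln(2qn)}$. The vectors $(\max_i\langle g_{ij},u\rangle)_{j\le n}$ with $\|u\|\le1$ then have $\ell_\infty$ metric entropy $\cO(M^2\ln(2qn)/t^2)$. Symmetrization and Dudley's entropy bound, truncated at $t=M/\sqrt n$, give
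\[
\E\delta=\cO\Big(\frac M{\sqrt n}+\frac1{\sqrt n}\int_{M/\sqrt n}^M\frac{M\sqrt{\ln(2qn)}}{t}\,dt\Big)=\cO\Big(\frac{M\ln^{3/2}(2qn)}{\sqrt n}\Big).
\]
Changing one $\xi_j$ changes $\delta$ by at most $2M/n$, so the Efron--Stein inequality gives $\operatorname{Var}\delta\le2M^2/n$. Hence some $n=\cO(N\ln^3(2qN))$ ensures $\E\delta^2\le M^2/N$.\qed

\subsection{Proof of Lemma \ref{lem:steiner}}

The function $\Phi_m$ is convex and $\beta M$-Lipschitz. At its points of differentiability, $y_m=\nabla\Phi_m/\beta$ is unique. The vector $p_m$ is unique by strong concavity.

(i) Optimality in $p$ shows that $p_m/\Lambda$ is a supergradient of $m$, so $\|p_m\|\le\Lambda D$. For the lower bound on $\Theta(m)$, let $\bar y$ be the point of $Y$ nearest to $y$. Insert $(\bar y,y-\bar y)$ in \eqref{Phi} and take expectations. For the upper bound, drop the quadratic term, bound $\E\langle Z,y_m\rangle$ by $w$, and apply Jensen's inequality to $m$.

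(ii) Put $\Xi=\Phi_m-\Phi_{m'}$. This function is nonnegative and $2\beta M$-Lipschitz, and $\E\Xi=\Delta$. The objective in \eqref{Phi} remains concave when $\|p\|^2/(2\Lambda)$ is added. Evaluating it at $(y_{m'},p_{m'})$ and using $m\ge m'$ gives $\Xi\ge\|p_m-p_{m'}\|^2/(2\Lambda)$. Therefore $\|\E p_m-\E p_{m'}\|\le\sqrt{2\Lambda\Delta}$.

Fix a unit vector $u$ and put $Z_u=\langle Z,u\rangle$. Let $g$ equal $1$ on $(-\infty,r]$ and $0$ on $[r+1,\infty)$, and be affine in between. Gaussian integration by parts gives
\begin{align*}
\beta\langle\E y_m-\E y_{m'},u\rangle=\E\,\partial_u\Xi
&=\E\big[\Xi\,\big(Z_ug(Z_u)-g'(Z_u)\big)\big]+\E\big[(1-g(Z_u))\,\partial_u\Xi\big]\\
&\le(r+2)\Delta+2\beta Me^{-r^2/2}.
\end{align*}
Maximizing over $u$ and adding the bound for $p$ completes the proof.\qed

\end{document}
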